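# Dynamic Pricing of Indivisible Goods Has Effective Dimension $d/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who posts prices for $d$ indivisible products with limited inventory over $T$ rounds. Each buyer draws a valuation over bundles from an arbitrary unknown distribution and buys at most $L$ units of each product. The seller observes only the purchased bundle. The known regret rate, $\tilde O(T^{1-1/(d+2)})$, requires Lipschitz demand, and removing this requirement has been open since bandits with knapsacks were introduced. We remove it and show that the true rate has only half the dimension. For every fixed $d$ and $L$, our algorithm PRISM attains regret $\tilde O(T^{1-2/(d+7)})$ against the optimal dynamic policy with unrestricted prices. Conversely, for every $d\ge2$ there is an $L$ for which every algorithm has regret $\Omega(T^{1-2/(d+4)})$. For this $L$, the number of buyers needed to find an $\varepsilon$-optimal price vector lies between $\Omega(\varepsilon^{-(d+4)/2})$ and $\tilde O(\varepsilon^{-(d+5)/2})$. Both bounds have one cause: purchases reveal how many buyers are nearly indifferent in two independent directions, while indifference in further directions can be concealed exactly.

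## 1. Introduction

In dynamic pricing, a seller learns demand by selling. In each round the seller posts prices, a new buyer makes a purchase, and the inventory shrinks. Performance is measured by regret, the revenue lost relative to a seller who knows the distribution of buyers. For one product the optimal regret is $\tilde\Theta(T^{2/3})$, with no assumption on that distribution.

Most sellers offer several products that come in whole units and interact in the buyer's valuation:

- **Retail:** Some goods in a basket are complements and others are substitutes. A small price change can move a whole group of shoppers to a different basket.
- **Ticketing:** A party may want four seats in one section or none at all. Its value is neither additive nor concave in the quantity.

If expected demand is Lipschitz, a bandits-with-knapsacks algorithm on a price grid has regret $\tilde O(T^{(d+1)/(d+2)})$. Badanidiyuru et al. (2018, Section 1.4) ask how to bound the loss from discretization in general, and suggest that one may need to go beyond running a generic algorithm on a fixed grid. Slivkins (2019, Section 10.4.3) also records the case without Lipschitz demand as unresolved.

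There are two difficulties. First, demand can jump, so neither rounding a price nor averaging over nearby prices is automatically safe. Second, a grid of spacing $\varepsilon$ has $\varepsilon^{-d}$ points. To beat the Lipschitz rate, the seller must infer a discontinuous demand at prices that are never posted.

In this paper, we overcome both difficulties and determine the minimax regret exponent up to $O(d^{-2})$. Over bounded purchase quantities, its worst-case value is $1-2/(d+\Theta(1))$.

### 1.1 Main Contribution

- In Section 3, we introduce PRISM (Planar Recursive Interpolation with Shared Measurements). It interpolates demand by a formula that is exact for any single jump. It bounds the interpolation error by a nonnegative statistic computed from second moments of the purchases.
- In Section 4, we prove regret $\tilde O(T^{(d+5)/(d+7)})$ for arbitrary valuation distributions. This is strictly better than the Lipschitz rate for every $d\ge4$ and every $L\ge1$.
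- In Section 5, we prove the lower bound $\Omega(T^{(d+2)/(d+4)})$, which holds even with unlimited inventory. The proof constructs very different buyer populations with identical purchase distributions at every price.

The lower bound uses a quantity limit $L$ that depends on $d$ but not on $T$. We claim no matching lower bound for $L=1$, and we do not optimize the dependence of constants on $d$ and $L$.

### 1.2 Related Works

The single-product rate is due to Kleinberg and Leighton (2003). It was extended to limited inventory by Babaioff et al. (2015) and Badanidiyuru et al. (2018). Paes Leme et al. (2023) show that $\tilde\Theta(\varepsilon^{-3})$ buyers are needed to find a near-optimal single price.

For several products, Besbes and Zeevi (2012) assume smooth demand. Roth et al. (2017) place assumptions on valuations instead, but maximize welfare. Castiglioni et al. (2026) learn a multivariate distribution function on a grid from $\tilde O(\varepsilon^{-3})$ one-bit queries in any fixed dimension. Their learner sets each threshold separately, whereas our seller moves all bundle prices with only $d$ parameters. Our lower bound shows that this difference rules out a dimension-free exponent.

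The closest result for discontinuous responses concerns contract design. Improving on Zhu et al. (2023), Ai et al. (2026) use a Lipschitz parametrization of a monotone response map to obtain the optimal rate $\tilde\Theta(T^{m/(m+1)})$ for $m$ outcomes. This is the Lipschitz rate in their $m-1$ free coordinates. We use second-order information to go below that rate.

Several of our tools are classical. We use finite differences to annihilate ridge functions (Pinkus 2015) and the very weak form of the Hessian determinant (Lewicka and Pakzad 2017). Our rounding argument is a relative of the price-discounting lemma attributed to Nisan (Balcan et al. 2008). As in Feng et al. (2026), we mix in a null action to leave room for random consumption.

## 2. Problem Formulation

### 2.1 Notations

Let $[k]=\{1,\dots,k\}$, let $\mathbf 1$ be the all-ones vector, and let $\delta_p$ be the unit mass at $p$. For a measure $\kappa$ on $\mathbb R^d$, $\kappa^r$ is its image under multiplication by $r$, and $*$ denotes convolution. The letters $c,C$ denote positive constants that may change between occurrences. These constants, and the notations $O,\Omega,\tilde O$, may depend on $d$, $L$ and the inventory rate $b$ below. They never depend on the buyer distribution.

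### 2.2 Model

**Buyers.** The set of bundles is $X=\{0,\dots,L\}^d$. A buyer has a valuation $v:X\to[0,1]$ with $v(0)=0$, together with a fixed order on $X$ for breaking ties. At prices $p$, she buys the first maximizer of $v(x)-\langle p,x\rangle$. Buyers are drawn independently from an unknown distribution $\mu$.

Let $F(p)\in\mathbb R^X$ be the distribution of the purchase, $D(p)$ its mean, and $R(p)=\langle p,D(p)\rangle\le1$ the expected revenue. For a distribution $\nu$ of prices, write $F(\nu)=\int F\,d\nu$. A product priced above $1$ does not sell, so we call $2\cdot\mathbf 1$ the *null price*.

**Inventory and Regret.** The seller starts with $B_i\ge bT$ units of product $i$, where $b\in(0,1]$ is a constant. In each round the seller posts any $p\in\mathbb R^d_+$ and observes the purchase. Selling stops in the first round in which cumulative demand exceeds some $B_i$, and that round earns nothing. Regret is $\mathrm{OPT}$ minus the seller's expected revenue, where $\mathrm{OPT}$ is the best expected revenue of a dynamic policy that knows $\mu$. Define
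$$Z^*=\sup\{\mathbb E_\pi R:\ \pi\text{ is a distribution on }\mathbb R_+^d,\ \mathbb E_\pi D\le B/T\}.$$
For any policy, let $\pi$ be the law of its price in a uniformly random round, counting the null price after it stops. Then $T\,\mathbb E_\pi D\le B+L\mathbf 1$. Mixing $\pi$ with the null price gives $\mathrm{OPT}\le TZ^*+L/b$.

We also consider the *query problem*. Here inventory is unlimited, and the seller must output $p$ with $R(p)\ge\sup R-\varepsilon$ after serving as few buyers as possible.

### 2.3 Model Discussion

**1. Demand Jumps in Only Finitely Many Directions.** A buyer switches from $x$ to $y$ across a hyperplane with normal $y-x$. A typical price cell of width $h$ meets one such hyperplane for an $O(h)$ fraction of buyers. It meets two non-parallel ones for an $O(h^2)$ fraction. Handling the first group exactly should therefore allow cells of width $\sqrt\varepsilon$.

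**2. The Relevant Cells Need Not Be Typical.** Buyers may be concentrated near the intersection of two such hyperplanes, and the optimal price may lie there. Covering one such intersection with cubes of width $\varepsilon$ already takes $\varepsilon^{-(d-2)}$ cubes. The algorithm must detect concentration from purchases and refine only across it.

## 3. PRISM: Planar Recursive Interpolation with Shared Measurements

### 3.1 Algorithm Template

A *kernel* is a compactly supported probability measure with bounded density on a line or plane spanned by integer vectors. For a triple $\tau=(x,y,z)\in X^3$, put
$$P_\tau q=(\langle y-x,q\rangle,\ \langle z-x,q\rangle),$$
and let $\mu_\tau$ be the law of $(v(y)-v(x),\,v(z)-v(x))$. We say that $\tau$ *crosses* a plane $\Pi$ if $P_\tau$ is injective on $\Pi$.

**Lemma 1.** *Let $\Pi$ be a plane spanned by integer vectors. There are a finite set $\mathcal K_\Pi$ of kernels supported in $\Pi$, numbers $c_\kappa$, vectors $g_\kappa\in\mathbb R^X$ and a constant $K$ with the following property. For every distribution of real-valued valuations, every price distribution $\nu$ and every $r>0$, the statistic*
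$$G_\Pi(\nu,r)=\sum_{\kappa\in\mathcal K_\Pi}\langle g_\kappa,F(\nu*\kappa^r)\rangle$$
*satisfies*
$$\Big\|F(\nu)-\sum_{\kappa\in\mathcal K_\Pi}c_\kappa F(\nu*\kappa^r)\Big\|_1\le K\,G_\Pi(\nu,r),\tag{1}$$
$$G_\Pi(\nu,r)\le K\sum_{\tau\text{ crosses }\Pi}\int\mu_\tau\big(P_\tau q+[-Kr,Kr]^2\big)\,\nu(dq).\tag{2}$$

The proof is in Appendix A.1. PRISM takes a power of two $M\ge2$ and a failure probability $\zeta$, and runs as follows.

**Step 0. Pre-processing.** Put $N=M^2$. In Steps 1–3, measure money in units of $1/N$, so that the price grid is $\mathcal G=\{0,\dots,2N\}^d$.

For each subspace $V$ spanned by differences of bundles, including $V=\{0\}$, fix a basis of $V^\perp$ consisting of integer vectors. Let $\mathcal P$ be the finite set of planes spanned by two vectors from one such basis. Choose $K\ge1$ that is valid in Lemma 1 for all $\Pi\in\mathcal P$ and also bounds $\sum_\kappa|c_\kappa|$ and $\sum_\kappa\|g_\kappa\|_\infty$. Put $\eta_j=(4K^2)^{d-j}/N$.

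A *probe* of depth $j\ge0$ is a measure $\delta_p*\sigma$, where $p\in\mathcal G$ and
$$\sigma=\kappa_1^{r_1}*\cdots*\kappa_j^{r_j}.$$
The kernels come from the sets $\mathcal K_\Pi$, and their spans must form a direct sum $E$, the *span* of the probe. The scales are powers of two with $M=r_0\ge r_1\ge\dots\ge r_j\ge1$. The sequence $(\kappa_i,r_i)_{i\le j}$ is the *shape* of the probe. There are $O(\log^dN)$ shapes.

Concatenate fixed integer bases of the kernels' spans into a basis $u_1,\dots,u_m$ of $E$. Let $\rho_1\ge\dots\ge\rho_m$ be the scales of the corresponding kernels. The *box* of the shape is $\mathcal B=\{\sum_lt_l\rho_lu_l:|t_l|\le1\}$. The kernels have bounded densities and supports, so there is a constant $C_1$ with
$$\delta_y*\sigma\le C\cdot\mathrm{Unif}(C_1\mathcal B)\qquad\text{for all }y\in\mathcal B.\tag{3}$$
Choose an integer constant $C_0$ such that $C_1\mathcal B\subset[-C_0M,C_0M]^d$ for every shape, in this and every lower dimension.

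**Step 1. Shared Measurements.** The routine $\texttt{Sample}(\delta_p*\sigma)$ looks for an existing *batch* of the same shape whose center $p'$ satisfies $p-p'\in\mathcal B$. If there is none, it opens a batch with center $p'=p$. Opening a batch means posting $CN^2\log(N/\zeta)$ independent uniform prices from $p'+C_1\mathcal B$. The routine returns the importance-weighted estimate of $F(\delta_p*\sigma)$ from the batch. By (3), the weights are bounded.

**Step 2. Recursive Interpolation.** Set $\hat F(p)=\texttt{Estimate}(\delta_p)$, using the following routine.

> $\texttt{Estimate}(\nu)$, for a probe of depth $j$ with span $E$:
>
> 1. If $\dim E\le d-2$, loop over $r=r_j,r_j/2,\dots,1$. For each $r$, loop over the planes $\Pi\in\mathcal P$ with $\Pi\cap E=\{0\}$:
>    - Compute $\hat F_\kappa=\texttt{Estimate}(\nu*\kappa^r)$ for all $\kappa\in\mathcal K_\Pi$.
>    - *Test:* if $\sum_\kappa\langle g_\kappa,\hat F_\kappa\rangle\le2K\eta_{j+1}$, return $\sum_\kappa c_\kappa\hat F_\kappa$.
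> 2. Return $\texttt{Sample}(\nu)$.

**Step 3. Prices Near Zero.** To avoid negative prices, apply Steps 1–2 on slices. For each $I\subset[d]$, fix the prices in $I$ at each choice of values from $\{0,\dots,C_0M\}$. Run Steps 1–2 in the remaining $d-|I|$ coordinates, at the grid points where all those coordinates exceed $C_0M$.

The fixed payments are absorbed into the valuations. Distinct bundles may then have equal quantities in the free coordinates, which our proofs allow. Exploration is aborted if it exceeds $T_0=CN^{(d+5)/2}\log^dN\log(N/\zeta)$ rounds.

**Step 4. Commitment.** Return to the original unit of money and compute $\hat D,\hat R$ from $\hat F$. Let $\alpha=C/N$ be their error bound from Proposition 1 below. Find a distribution $\hat\pi$ on $\mathcal G$ that maximizes $\mathbb E_{\hat\pi}\hat R$ subject to $\mathbb E_{\hat\pi}\hat D\le B/T+\alpha\mathbf 1$. In each remaining round, post the null price with probability
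$$\omega=\min\Big\{1,\ \big(2\alpha+LT_0/T+L\sqrt{\log T/T}\big)/b\Big\},$$
and otherwise draw a price from $\hat\pi$.

### 3.2 Novelty of PRISM

**1. The Interpolation Error Is Observable.** The error in (1) comes from buyers who switch in two independent directions. Each such buyer adds a positive amount to $G_\Pi$, and no buyer subtracts from it. A small value therefore certifies the interpolation.

**2. Failed Tests Are Informative.** The scale shrinks only after the test fails in every remaining plane. Each failure confines two linear functions of the price to a small set. Using $d/2$ independent pairs of such functions bounds the number of batches.

## 4. Regret Analysis

**Theorem 1.** *Fix $d,L\ge1$ and let $\mu$ be arbitrary.*

1. *With $N=\Theta(1/\varepsilon)$, PRISM solves the query problem with probability at least $1-\zeta$ using $O\big(\varepsilon^{-(d+5)/2}\log^d(1/\varepsilon)\log(1/(\varepsilon\zeta))\big)$ buyers.*
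2. *With $N=\Theta(T^{2/(d+7)})$ and $\zeta=1/T$, its regret is $O\big(T^{(d+5)/(d+7)}\log^{d+1}T\big)$.*

*Proof.* We use three propositions, proved in Appendix A.

**Step 1. Accuracy.**

**Proposition 1.** *With probability at least $1-\zeta$, every call to $\texttt{Estimate}$ at depth $j$ has $\ell_1$ error at most $\eta_j$, and every failed test has $G_\Pi(\nu,r)\ge1/N$.*

**Step 2. Number of Batches.**

**Proposition 2.** *On the event of Proposition 1, a slice with $d'$ free coordinates opens $O(M^{d'+1})$ batches of each shape.*

There are $O(M^{d-d'})$ such slices. In total, PRISM opens $O(N^{(d+1)/2}\log^dN)$ batches, so on this event exploration finishes within $T_0$ rounds.

**Step 3. Discretization.** From here on we use the original unit of money.

**Proposition 3.** *For all $p,\lambda\in\mathbb R_+^d$ there is $p'\in\mathcal G$ with $\langle p'-\lambda,D(p')\rangle\ge\langle p-\lambda,D(p)\rangle-C/N$.*

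Taking $\lambda=0$ shows that the grid maximizer of $\hat R$ is $O(1/N)$-optimal. This proves part 1.

Let $Z_{\mathcal G}$ be the value of $Z^*$ with prices restricted to $\mathcal G$. By linear programming duality, there is $\lambda\ge0$ with
$$Z_{\mathcal G}=\langle\lambda,B/T\rangle+\max_{p'\in\mathcal G}\langle p'-\lambda,D(p')\rangle.$$
Every feasible $\pi$ satisfies $\mathbb E_\pi R\le\langle\lambda,B/T\rangle+\mathbb E_\pi\langle p-\lambda,D(p)\rangle$. Proposition 3 therefore gives $Z^*\le Z_{\mathcal G}+C/N$.

**Step 4. Completing the Proof.** If $\omega=1$, part 2 is trivial. Otherwise, condition on the event of Proposition 1. Then $\mathbb E_{\hat\pi}R\ge Z_{\mathcal G}-2\alpha$ and $\mathbb E_{\hat\pi}D\le B/T+2\alpha\mathbf 1$. By Hoeffding's inequality, with probability at least $1-d/T^2$, total demand for every product $i$ is at most
$$LT_0+(1-\omega)B_i+2\alpha T+L\sqrt{T\log T}\le B_i.$$
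Hence regret is $O(T_0+\omega T+T/N+1)$, which is the stated bound. ∎

**Remark 1 (Small dimensions).** For $n$ arms and budgets linear in $T$, Badanidiyuru et al. (2018) obtain regret $\tilde O(\sqrt{nT})$ against the linear relaxation. Step 3 then gives $\tilde O(T^{(d+1)/(d+2)})$ without any Lipschitz assumption. This is the better bound for $d\le2$, and the two exponents coincide at $d=3$.

## 5. Lower Bound

**Theorem 2.** *For every $d\ge2$ there is an $L$ such that the following holds, even with unlimited inventory and monotone valuations. Solving the query problem with probability $2/3$ requires $\Omega(\varepsilon^{-(d+4)/2})$ buyers. Every algorithm has worst-case regret $\Omega(T^{(d+2)/(d+4)})$.*

We plant a profitable price by modifying buyers who are nearly indifferent among $d+1$ bundles in a cell of width $h$. In a smooth population, these buyers have mass $h^d$. We raise their mass to $h^2$, in any chosen cell, without changing any purchase distribution.

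A *menu* is a pair $(Y,w)$, where $Y\subset\mathbb Q^d$ is nonempty and affinely independent, and $w\in\mathbb R^Y$. Its *response* at $p$ is the pair consisting of the maximizer and the maximum of $w_y-\langle p,y\rangle$ over $y\in Y$. A finite signed measure on menus is *silent* if its image under the response map is zero for every $p\in\mathbb R^d$.

Call a rational subspace $W\subset\mathbb R^Y$ *admissible* if $\mathbf 1\in W$ and any three or fewer coordinates are linearly independent on $W$. For a translate $W'$ of $W$, let $\mathrm{Leb}(W',\varrho)$ be Lebesgue measure on the menus $(Y,w)$ with $w\in W'$ and $\|w\|\le\varrho$. Under such a measure, ties at any fixed price have measure zero. A *background* is a finite nonnegative combination of Lebesgue measures on full-dimensional cubes in spaces $\mathbb R^{Y'}$.

*Proof of Theorem 2.* The next two propositions are proved in Appendix B.

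**Step 1. Concealing a Concentrated Population.**

**Proposition 4.** *For every admissible $W$ and every $\varrho>0$, there is a background $\Lambda$ with the following property. For every translate $W'$, some silent measure $m$ satisfies*
$$\Lambda+m\ge\mathrm{Leb}(W',\varrho).$$
*The menus in the support of $m$ use a finite set of bundles and a bounded range of values, neither depending on $W'$.*

**Step 2. Planting a Better Price.**

**Proposition 5.** *For every $d\ge2$ there are $L$, constants $c_1,C_2>0$ and a base instance with optimal revenue $R^*$, as follows. For every small $h$, there are $J=\Omega(h^{-d})$ disjoint price cubes $Q_z$, each with an associated instance $z$, such that:*

1. *Outside $Q_z$, instance $z$ has the same purchase distribution as the base.*
2. *Inside $Q_z$, the Kullback–Leibler divergence from the base purchase distribution to that of instance $z$ is at most $C_2h^4$.*
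3. *Instance $z$ has optimal revenue at least $R^*+c_1h^2$.*

*All valuations are monotone.*

**Step 3. Completing the Proof.** Consider an algorithm that serves $n$ buyers and outputs $\hat p$. Under the base, some $Q_z$ receives at most $3n/J$ queries in expectation and contains $\hat p$ with probability at most $3/J$. By the chain rule and Pinsker's inequality, under instance $z$,
$$\Pr(\hat p\in Q_z)\le 3/J+\sqrt{3C_2nh^4/(2J)}.$$
This is below $1/2$ when $h$ is small and $n\le ch^{-d-4}$. Every price outside $Q_z$ loses at least $c_1h^2$. Taking $c_1h^2=2\varepsilon$ proves the query bound. For regret, take $n=T$ and $h=\Theta(T^{-1/(d+4)})$, and let $\hat p$ be the price of a uniformly random round. ∎

## 6. Conclusion

Pricing $d$ indivisible products requires no regularity of demand, and its effective dimension is $d/2+O(1)$ in the worst case over bounded quantities. Three questions remain. The first is to close the gap of $1/2$ in the query exponent and the corresponding gap in regret. The second is to find the leading constant when $L=1$. The third is to replace $T$ by the inventory when inventory is much smaller than the horizon.

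## Appendix A. Proofs for Theorem 1

### A.1 Proof of Lemma 1

By averaging, it suffices to treat a single buyer and $\nu=\delta_q$. Let integer vectors $a_1,a_2$ span $\Pi$, and identify $s\in\mathbb R^2$ with $s_1a_1+s_2a_2$. Let $x(s)$ be the purchase at $q+rs$, and put
$$\bar x=-(\langle a_1,x\rangle,\langle a_2,x\rangle),\qquad U(s)=\frac1r\max_x\{v(x)-\langle q+rs,x\rangle\}.$$
The function $U$ is convex and piecewise linear, and $\bar x(s)\in\partial U(s)$.

**Interpolation.** Choose a nonempty finite set $\mathcal D$ of nonzero, pairwise non-parallel vectors in $\mathbb Z^2$ that contains a vector orthogonal to each difference $\bar x-\bar y$. Let $\xi_e$, $e\in\mathcal D$, be independent and uniform on $[0,1]$. For nonempty $S\subset\mathcal D$, the law of $\xi_S=\sum_{e\in S}\xi_ee$ is a kernel. Give it the coefficients $c_\kappa=(-1)^{|S|+1}$ and $g_\kappa=0$. All the points $\xi_S$ lie in a fixed disc $\Omega_0$ centered at $\xi_\emptyset=0$.

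Call the buyer *flat* if the vectors $\bar x(s)$, $s\in\Omega_0$, are collinear. For a flat buyer, some $e\in\mathcal D$ is orthogonal to all their differences. Moving along $e$ preserves all utility differences among the bundles bought in $\Omega_0$. Since ties are broken in a fixed order, $x(\xi_S)=x(\xi_{S\cup\{e\}})$ for all $S$. The alternating sum over $S$ cancels, so the left side of (1) is zero. For any other buyer, it is at most $2^{|\mathcal D|}$.

**The statistic.** The Monge–Ampère measure $\mathrm{MA}$ of $U$ assigns to a set $\Omega$ the area of $\partial U(\Omega)$. Suppose the buyer is not flat. Then $U$ has three non-collinear subgradients $\gamma_1,\gamma_2,\gamma_3$ in $\Omega_0$, so
$$U(s)\ge U(0)+\max_i\langle\gamma_i,s\rangle-C.$$
Shrink their triangle by half about its centroid. For every $\gamma$ in the smaller triangle,
$$U(s)-\langle\gamma,s\rangle\ge U(0)+c\|s\|-C.$$
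The left side thus attains its minimum in a fixed disc $\Omega_1$, and $\gamma\in\partial U(\Omega_1)$. Hence $\mathrm{MA}(\Omega_1)\ge c$. The constants are uniform because only finitely many triangles can occur.

Fix a smooth, compactly supported $\phi\ge0$ that equals $1$ on $\Omega_1$, and put $G=\int\phi\,d\mathrm{MA}$. Then $G\ge0$ for every buyer and $G\ge c$ for every buyer who is not flat. This gives (1), once we show that $G$ has the required form.

For smooth functions, with subscripts denoting partial derivatives,
$$\det\nabla^2U=(U_1U_2)_{12}-\tfrac12(U_2^2)_{11}-\tfrac12(U_1^2)_{22}.$$
Apply this identity to mollifications of $U$ and integrate by parts. Their gradients converge boundedly almost everywhere. Their Monge–Ampère measures converge weakly, as they do for any locally uniformly convergent sequence of convex functions (Gutiérrez 2001, Section 1.2). Therefore
$$G=\int\Big(\phi_{12}\,\bar x_1(s)\bar x_2(s)-\tfrac12\phi_{11}\,\bar x_2(s)^2-\tfrac12\phi_{22}\,\bar x_1(s)^2\Big)\,ds.$$
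This has the required form. The kernels are the normalized positive and negative parts of $\phi_{11},\phi_{12},\phi_{22}$, each with $c_\kappa=0$.

Finally, $G\le C$, and $\mathrm{MA}$ is supported on points where three bundles with non-collinear $\bar x$ are tied. So $G>0$ only if some triple crossing $\Pi$ is tied at a price within distance $Cr$ of $q$. This proves (2). ∎

### A.2 Proof of Proposition 1

A batch uses fresh buyers, and the set of probes that may use it is fixed when it is opened. There are polynomially many probes in $N$. By (3), Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every output of $\texttt{Sample}$ has $\ell_1$ error at most $1/N$.

On this event, use downward induction on the depth, which is less than $d$. Suppose the recursive calls have error at most $\eta_{j+1}$. Then the test statistic is within $K\eta_{j+1}$ of $G_\Pi(\nu,r)$.

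- If the test fails, then $G_\Pi(\nu,r)\ge K\eta_{j+1}\ge1/N$.
- If the test passes, then $G_\Pi(\nu,r)\le3K\eta_{j+1}$. By (1), the returned value has error at most $(K+3K^2)\eta_{j+1}\le\eta_j$. ∎

### A.3 Proof of Proposition 2

Write $d$ for the number of free coordinates. If $d\le1$, there are only $O(M^{d+1})$ grid points, so assume $d\ge2$. Fix a shape with basis $u_1,\dots,u_m$. Put $\rho_0=M$, and put $\rho_l=1$ for $m<l\le d$. To each batch center $p$ of this shape, attach the block
$$\mathcal H(p)=p+\Big\{\sum_{l\le m}t_lu_l:\ t_l\in\{0,\dots,\rho_l-1\}\Big\}.$$
Each block has $\prod_{l=1}^d\rho_l$ integer points. The blocks are disjoint, because two centers never differ by an element of $\mathcal B$. We bound the size of their union.

**Claim.** *For each $l\in[d-1]$ there are a subspace $E_l$ of dimension less than $l$ and sets $S_{\tau,l}\subset\mathbb Z^2$ of size $O(M^2\rho_l^2)$, all independent of the center, with the following property. For every center $p$ and every $\Pi\in\mathcal P$ with $\Pi\cap E_l=\{0\}$, some $\tau$ crossing $\Pi$ satisfies $P_\tau\mathcal H(p)\subset S_{\tau,l}$.*

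If $\rho_l=M$, take $E_l=\{0\}$ and $S_{\tau,l}=\mathbb Z^2\cap[-CN,CN]^2$. Some triple crosses $\Pi$ because differences of bundles span $\mathbb R^d$.

Otherwise, let $\sigma'$ be the prefix of the shape formed by the kernels of scale larger than $\rho_l$. Let $E_l$ be its span and $\mathcal B'$ its box. Then $\dim E_l<l$. Consider the recursive calls that led to opening the batch at $p$. There are two cases.

- If the shape has a kernel of scale $\rho_l$, then the call on $\delta_p*\sigma'$ reached that scale. So all its tests at scale $2\rho_l$ failed.
- If not, then $l>m$, $\rho_l=1$, and $\sigma'$ is the whole shape. Since $m\le d-2$, all tests at scale $1$ failed before $\texttt{Sample}$ was called.

In both cases, Proposition 1 and (2) give a triple $\tau$ crossing $\Pi$ with
$$\int\mu_\tau\big(P_\tau(p+y)+[-2K\rho_l,2K\rho_l]^2\big)\,\sigma'(dy)\ge c/N.$$
Every $p'\in\mathcal H(p)$ has the form $p+y'+y''$ with $y'\in\mathcal B'$ and $\|y''\|\le C\rho_l$. Absorb $y''$ by enlarging the square, and absorb $y'$ by applying (3) to $\sigma'$. This gives $f_{\tau,l}(P_\tau p')\ge c/N$, where
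$$f_{\tau,l}(w)=\mathbb E_{y\sim\mathrm{Unif}(C_1\mathcal B')}\,\mu_\tau\big(w+P_\tau y+[-C\rho_l,C\rho_l]^2\big).$$
Since $\mu_\tau$ is a probability measure, $\sum_{w\in\mathbb Z^2}f_{\tau,l}(w)\le C\rho_l^2$. The set $S_{\tau,l}=\{w\in\mathbb Z^2:f_{\tau,l}(w)\ge c/N\}$ therefore has size $O(N\rho_l^2)$. This proves the claim.

**Choosing independent triples.** For each center, choose triples $\tau_l$ successively for $l=d-1,d-3,\dots$, down to $1$ or $2$. Let $V$ be the span of the rows of the maps $P_\tau$ already chosen. Inductively, $\dim V=d-1-l$, so $\dim V^\perp\ge\dim E_l+2$.

Two vectors of the fixed basis of $V^\perp$ therefore span a plane $\Pi\in\mathcal P$ with $\Pi\cap E_l=\{0\}$. Take $\tau_l$ from the claim. Its two rows are independent on $\Pi$, while $V$ vanishes on $\Pi$. Thus $\dim V$ grows by two.

There are $O(1)$ possible sequences of triples. Consider the blocks that share one sequence, and use $\rho_l^2\le\rho_{l-1}\rho_l$.

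- If $d$ is even, the values $P_{\tau_l}p'$ determine $p'$. These blocks contain at most $C\prod_{l\text{ odd}}M^2\rho_l^2\le CM^{d+1}\prod_{l=1}^d\rho_l$ points.
- If $d$ is odd, one further coordinate of $p'$ is needed, and it takes $O(M^2)$ values. These blocks contain at most $CM^2\prod_{l\text{ even}}M^2\rho_l^2\le CM^{d+1}\prod_{l=1}^d\rho_l$ points.

Here the odd and even indices range over $[d-1]$. Dividing by the block size gives $O(M^{d+1})$ centers. ∎

### A.4 Proof of Proposition 3

The hyperplanes $(x-y)^\perp$, for distinct $x,y\in X$, cut $\mathbb R^d$ into finitely many open cones. They include the coordinate hyperplanes. There is a constant $C_3$ such that each cone contains a closed axis-parallel unit cube inside $[-C_3,C_3]^d$.

Put $\lambda'=\lambda+(C_3/N)\mathbf 1$, and choose a cone whose closure contains $\lambda'-p$. There is $p'\in N^{-1}\mathbb Z^d$ such that $p'-p$ lies in this cone and $\|p'-p\|_\infty\le C_3/N$. If $p_i<C_3/N$, then $\lambda'_i>p_i$, and so $p'_i>p_i$. Hence $p'\ge0$.

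Suppose a buyer purchases $x$ at $p$ and $x'\ne x$ at $p'$. Adding her two optimality inequalities gives $\langle p'-p,x'-x\rangle\le0$. The sign of $\langle\cdot,x'-x\rangle$ is constant and nonzero on the cone, so $\langle\lambda'-p,x'-x\rangle\le0$. Thus every buyer satisfies
$$\langle p-\lambda',x'\rangle\ge\langle p-\lambda',x\rangle.$$
Replacing $p$ by $p'$ on the left, and $\lambda'$ by $\lambda$ on both sides, costs $O(1/N)$. Now average over buyers. Finally, lower every coordinate of $p'$ above $2$ to $2$, which changes no purchase or payment. ∎

## Appendix B. Proofs for Theorem 2

### B.1 A Balancing Lemma

Let $W_0\subset\mathbb R^k$, $k\ge2$, be a rational subspace on which any two coordinates are independent, and suppose $\mathbf 1\notin W_0$. Put $H=W_0\oplus\mathbb R\mathbf 1$. Let $\ell$ be the linear function on $H$ that vanishes on $W_0$ and has $\ell(\mathbf 1)=1$. Let $\Theta$ be the set of rational points of $H$ with no zero coordinate. For $S\subset[k]$, put $\operatorname{sgn}_S\theta=\prod_{a\in S}\operatorname{sgn}\theta_a$.

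Call a finitely supported function $\gamma:\Theta\to\mathbb R$ *$S$-balanced* if $\gamma(\theta)\operatorname{sgn}_S\theta$ sums to zero over $\Theta$, and also over every set $\{\theta:\theta_a=\vartheta\}$ with $a\in S$.

**Lemma 2.** *For every $S$ and every finitely supported $\gamma^0$, there is a finitely supported $\gamma^1$ such that $\gamma^1\ell\ge0$ on $\Theta$ and $\gamma^0+\gamma^1$ is $S$-balanced.*

*Proof.* Let $\mathcal V$ be the real vector space spanned by the tuples $[\theta]=(1,(\delta_{\theta_a})_{a\in S})$, $\theta\in\Theta$. Let $\mathcal C$ be the convex cone generated by the vectors $t\operatorname{sgn}_S(\theta)[\theta]$ with $t\in\mathbb R$ and $t\ell(\theta)\ge0$. It suffices to show $\mathcal C=\mathcal V$. The cone contains the subspace $\mathcal V_0$ spanned by the $[\theta]$ with $\theta\in\Theta\cap W_0$.

A linear functional on $\mathcal V$ is a function $\Psi(\theta)=\psi_0+\sum_{a\in S}\psi_a(\theta_a)$ on $\Theta$, where $\psi_0$ is a constant. Suppose it vanishes on $\mathcal V_0$, and fix $a\in S$. For each $a'\in S$, choose a rational $u^{a'}\in W_0$ whose coordinate $a$ is $1$. If $a'\ne a$, also require its coordinate $a'$ to be $0$.

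Take successive finite differences of $\Psi$ with steps $hu^{a'}$, for rational $h$. They annihilate every term except $\psi_a$. So the $|S|$-th difference of $\psi_a$ vanishes on every rational arithmetic progression that avoids zero. The other coordinates can be kept nonzero by choosing the starting point generically on the slice of $W_0$ where $\theta_a$ is fixed.

It follows that $\psi_a$ is a polynomial of degree less than $|S|$ on the positive rationals, and likewise on the negative rationals. The progression $\frac12+\mathbb Z$ shows that the two polynomials agree. Thus $\Psi$ is a polynomial of degree at most $|S|$, and $\mathcal V/\mathcal V_0$ is finite-dimensional.

If $\mathcal C\ne\mathcal V$, separation in this quotient gives a nonzero such $\Psi$ that is nonnegative on $\mathcal C$. By density,
$$\Psi(\theta)\,\ell(\theta)\prod_{a\in S}\theta_a\ge0\qquad\text{on }H.$$
The $|S|+1$ linear factors are pairwise non-proportional. So $\Psi$ vanishes on each of their zero hyperplanes, and is divisible by their product. This contradicts its degree. ∎

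### B.2 Proof of Proposition 4

We use induction on the codimension of $W$. In codimension zero, take $m=0$ and let $\Lambda$ be Lebesgue measure on a large cube.

In positive codimension, choose $x_0\in Y$ whose coordinate vector is not in $W$. Write $Y=\{x_0,x_0+g_1,\dots,x_0+g_k\}$, and use the coordinates $s=w_{x_0}$ and $t_a=w_{x_0+g_a}-s$. Then $W'=\mathbb R\times(t^0+W_0)$, where $W_0$ satisfies the assumptions of Appendix B.1.

For $A\subset[k]$ and $\theta\in\Theta$, let $\mathcal M_{A,\theta}(s,t)$ be the menu that offers
$$x_0\text{ at value }s,\qquad x_0+g_a/\theta_a\text{ at value }s+t_a/\theta_a\quad(a\in A).$$
The original menus are $\mathcal M_{[k],\mathbf 1}$. Let $\partial_\theta$ denote differentiation in the direction $(-1,\theta)$. Moving in this direction lowers the value of $x_0$ and leaves the other values of $\mathcal M_{A,\theta}$ unchanged.

**Choosing coefficients.** We construct finitely many nonzero coefficients $c(A,\theta)$ such that:

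- $c(A,\theta)\ell(\theta)\ge0$ always, and $c([k],\mathbf 1)>0$;
- for every $S$, the function $\gamma_S=\sum_{A\supset S}2^{-|A|}c(A,\cdot)$ is $S$-balanced.

For $S=[k]$, apply Lemma 2 with $\gamma^0$ the indicator of $\mathbf 1$, and set $c([k],\cdot)=2^k(\gamma^0+\gamma^1)$. For smaller $S$, in decreasing order of size, apply it with $\gamma^0=\sum_{A\supsetneq S}2^{-|A|}c(A,\cdot)$, and set $c(S,\cdot)=2^{|S|}\gamma^1$.

For $y\in\mathbb R^k$ with nonzero coordinates in $A$, put
$$I_{A,\theta}(y)=\prod_{a\in A}\mathbb I[y_a/\theta_a<0]=2^{-|A|}\sum_{S\subset A}(-1)^{|S|}\operatorname{sgn}_S(\theta)\operatorname{sgn}_S(y).$$
Substitute this expansion into the two sums below. Balance makes the coefficient of each $\operatorname{sgn}_S(y)$ vanish, so for all $a$ and $\vartheta$,
$$\sum_{A,\theta}c(A,\theta)I_{A,\theta}=0,\qquad\sum_{A\ni a}\ \sum_{\theta:\theta_a=\vartheta}c(A,\theta)I_{A\setminus\{a\},\theta}=0.\tag{4}$$
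For the second identity, the relevant balanced function is $\gamma_{S\cup\{a\}}$.

**A silent measure.** Fix $p$ and a bounded test function $f(x,u)$ of the response that is smooth in $u$. Work on the affine space $\mathbb R\times(t^0+H)$. Let $\Phi_{A,\theta}(s,t)$ be the value of $f$ at the response of $\mathcal M_{A,\theta}(s,t)$. Put $u_0=s-\langle p,x_0\rangle$ and $y_a=t_a-\langle p,g_a\rangle$.

Option $a$ has utility $u_0+y_a/\theta_a$, so $I_{A,\theta}(y)$ indicates that $x_0$ is chosen. Along almost every line in direction $(-1,\theta)$, the response is $(x_0,u_0)$ until one $y_a$ reaches zero. It then switches to option $a$ and remains constant. As distributions,
$$\partial_\theta\Phi_{A,\theta}=-I_{A,\theta}\,\partial_uf(x_0,u_0)+\sum_{a\in A}\big[f(x_0+g_a/\theta_a,u_0)-f(x_0,u_0)\big]\,|\theta_a|\,\delta_0(y_a)\,I_{A\setminus\{a\},\theta}.$$
By (4), $\sum c(A,\theta)\partial_\theta\Phi_{A,\theta}=0$. Integration by parts shows that
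$$m_0=\sum_{A,\theta}c(A,\theta)\,(\mathcal M_{A,\theta})_*(\partial_\theta\varphi)$$
is silent for every smooth, compactly supported $\varphi$. Here $(\cdot)_*$ denotes the image of a measure.

Fix a smooth, compactly supported $\chi\ge0$ on $\mathbb R^{k+1}$ that equals $1$ wherever $\|w\|\le\varrho$. Silence also holds for
$$\varphi=\chi\cdot\mathbb I[\ell(t-t^0)>0].$$
To see this, smooth the step and pass to the limit. The limit is valid because each $\Phi_{A,\theta}$ is bounded and continuous at almost every point of $W'$. Indeed, pairwise independence of the coordinates on $W_0$ makes ties null there.

**Positivity.** With compatible normalizations of Lebesgue measure,
$$\partial_\theta\varphi=\ell(\theta)\,\chi\,\mathrm{Leb}_{W'}+(\partial_\theta\chi)\,\mathbb I[\ell(t-t^0)>0]\,\mathrm{Leb}_{\mathbb R\times(t^0+H)}.$$
Since $c(A,\theta)\ell(\theta)\ge0$, the first terms contribute a nonnegative measure to $m_0$. This measure dominates a positive multiple of $\mathrm{Leb}(W',\varrho)$.

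Let $W_{A,\theta}$ be the image of $\mathbb R\times H$ under the linear map $(s,t)\mapsto(s,(s+t_a/\theta_a)_{a\in A})$. The contribution of each second term is bounded in absolute value by $C\,\mathrm{Leb}(W'_{A,\theta},\varrho')$, for a translate $W'_{A,\theta}$ of $W_{A,\theta}$. The constants $C$ and $\varrho'$ do not depend on $t^0$.

The subspace $W_{A,\theta}$ is rational, contains $\mathbf 1$, and has smaller codimension than $W$. It is also admissible:

- The coordinate $s$ is independent of any two others, because the $t_a$ are pairwise independent on $H$.
- Any three other coordinates are independent, because any three $t_a$ are independent on $H$. Indeed, $H$ is exactly the projection of $W$ onto its original coordinates other than $x_0$.

By induction, there are backgrounds $\Lambda_{A,\theta}$ and silent measures $m_{A,\theta}$ with $\Lambda_{A,\theta}+m_{A,\theta}\ge\mathrm{Leb}(W'_{A,\theta},\varrho')$. Take $\Lambda=C\sum\Lambda_{A,\theta}$ and $m=m_0+C\sum m_{A,\theta}$, and multiply both by a large constant. The bundles and the bounds on values used in this construction do not depend on $t^0$. ∎

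### B.3 Proof of Proposition 5

We work with rational bundles and finite measures, and normalize at the end.

**Identical purchases.** Let $Y=\{0,e_1,\dots,e_d\}$, and index its values as $w_0,\dots,w_d$. Let $W$ consist of the vectors $(q(0),\dots,q(d))$, where $q$ is a polynomial of degree at most two. This subspace is admissible and has dimension three. For $z\in[1,2]^d$, put $W_z=(0,z)+W$.

Proposition 4, with a large fixed $\varrho$, gives one background $\Lambda$ and measures
$$\mu_z=\Lambda+m_z\ge\mathrm{Leb}(W_z,\varrho)$$
that have the same response distribution as $\Lambda$ at every price. Put $x^+=\mathbf 1/(d+1)$. For each $y\in Y\cup\{x^+\}$, add to $\Lambda$ and to every $\mu_z$ a unit mass of one-option menus $\{y\}$, with value uniform on $[0,1]$.

**Planting.** For small $h$, consider the part of $\mathrm{Leb}(W_z,\varrho)$ on which $|w_0|\le1$ and $|w_a-w_0-z_a|\le h$ for all $a\in[d]$. Its mass is a fixed constant times $h^2$. Give these menus the additional option $x^+$ at value $w_0+\langle z,x^+\rangle+3h$.

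At price $z+y$, the new option can be chosen only if
$$\max\{0,-y_1,\dots,-y_d\}+\frac1{d+1}\sum_ay_a\le4h.$$
This forces $\|y\|_\infty\le4(d+1)h$. Let $Q_z$ be the cube of this radius around $z$. Responses outside $Q_z$ are unchanged. At the price $z+2h\mathbf 1$, every modified menu switches from $0$ to $x^+$, and its payment increases by at least $1/2$.

**Turning menus into buyers.** Add a fixed large integer multiple of $\mathbf 1$ to all bundles, so that they are positive. Then add a fixed constant to all values, so that every option has positive utility throughout $[0,3]^d$. Finally, offer the empty bundle at value zero.

At any price, the resulting purchase is a function of the original response. So the unmodified $\mu_z$ still has the same purchases as $\Lambda$, and planting still changes purchases only in $Q_z$.

**Flattening the base revenue.** The purchase masses of $\Lambda$ are sums of volumes of polytopes whose normals are fixed and whose offsets are affine in $p$. They are therefore Lipschitz and piecewise polynomial. The revenue $R_0$ of $\Lambda$ is bounded and Lipschitz on $\mathbb R^d_+$, and it is a polynomial on some nondegenerate cube $Q=\prod_i[\underline q_i,\bar q_i]\subset[1,2]^d$.

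For each degree, the powers of linear forms with positive integer coefficients span all homogeneous polynomials of that degree. Hence, on $Q$,
$$-R_0(p)=\sum_jf_j(\langle n_j,p\rangle)$$
for finitely many positive integer vectors $n_j$ and univariate polynomials $f_j$.

Add buyers who want only the bundle $n_j$. Let the mass of those with value at least $q$ be $(K_1+f_j(q))/q$, for $q$ in the range of $\langle n_j,p\rangle$ over $Q$. For large $K_1$, this function is positive and decreasing. Extend it to a nonincreasing Lipschitz function with bounded support on $[0,\infty)$. Total revenue is now bounded, Lipschitz and constant on $Q$.

Next, for each $i$, add buyers who want only $e_i$ and who buy when indifferent. Let the mass of those with value at least $q$ be $K_2/\max\{q,\underline q_i\}$ for $q\le\bar q_i$, and zero beyond. Their revenue is $K_2$ when $p_i\in[\underline q_i,\bar q_i]$. At distance $\Delta$ from this interval, it is lower by at least $K_2\min\{1,\Delta/2\}$. For large $K_2$, total revenue therefore attains its maximum at every point of $Q$. Add the same buyers to every planted instance.

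**Normalization.** All instances have the same total mass, and we divide by it. They use a fixed finite set of rational bundles and a bounded range of values. Change the units of quantity and money so that the bundles lie in $\{0,\dots,L\}^d$ and the values lie in $[0,1]$. Neither change depends on $h$.

Extend each menu to the monotone valuation $v(x)=\max\{w_y:y\le x\}$. Give priority in ties to the options with $v(y)=w_y$. At nonnegative prices, this reproduces the choices of the menu.

Finally, choose $\Omega(h^{-d})$ points $z$ whose cubes $Q_z$ are disjoint and contained in $Q$. Properties 1 and 3 follow from the planting step. Inside $Q_z$, purchase probabilities change by $O(h^2)$, and only for the shifted bundles of $Y\cup\{x^+\}$. The one-option menus give each of these bundles a probability bounded away from zero. The Kullback–Leibler divergence is at most the $\chi^2$-divergence, which is $O(h^4)$. This proves property 2. ∎
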